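# A POINTWISE CONVERGENCE CRITERION FOR FRANK-WOLFE METHODS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Ilioi [10] extended the Frank-Wolfe method to convex functionals by minimizing the directional derivative over a neighbourhood of the current point. The convergence theorem of [10] assumes a reflexive space, a bounded level set and a uniform condition on the one-sided derivatives. The later line-search results known to us also rest on uniformity or on compactness. Xu [17] admits any Banach space, but needs a bounded feasible set and a uniformly continuous derivative. Kunisch and Walter [12] use weak\* compact level sets. Temlyakov [15] treats unconstrained, uniformly smooth problems with bounded level sets. In finite dimension, continuity of the gradient is enough [18], and unbounded feasible sets have been considered [5].

We show that these global hypotheses are unnecessary for steps of Armijo-Goldstein type. For a convex functional continuous around the feasible set, in any Banach space, the iterations either form a minimizing sequence or converge in norm to a single point. In the second case the error is bounded by a modulus of nonsmoothness at that point, with the best possible constant. The method of [10] is therefore minimizing as soon as the functional is Fréchet differentiable at the nonoptimal points, even if the level sets are unbounded and no solution exists. For inexact directions and a range of step parameters, Fréchet differentiability is also necessary if the method is to succeed for all constraints and linear perturbations.

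The same theorem covers two versions with memory, whose subproblems are more expensive. They need only a local compactness of the subgradients, in the norm and in the weak topology respectively. The weak condition always holds in a reflexive space, where a regularized version converges in norm whenever a solution exists. We prove no rates; for rates on nonsmooth problems with a Hilbert structure see [14], [16].

The distinction between summable and nonsummable steps, and the treatment of the nonsummable case, follow [15, Theorem 5.1]. The memory devices are classical: cutting planes [11], [13], searches over a convex hull [9], and their combination [2]. Triangular arrays of payoffs were used to prove termination of a game-solving algorithm in [1], and we exclude such arrays by Grothendieck's double limit argument [7]. Our contribution is the reduction of all three convergence questions to one point, together with the sharp bound and the converse.

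**1. Assumptions and construction of the iterations.** Let $E$ be a real Banach space and $K\subset E$ a closed convex set. We minimize on $K$ a functional

$$J=f+\varphi, \tag{1}$$

where $f$ is convex and continuous on an open convex set containing $K$, and $\varphi:E\to(-\infty,+\infty]$ is convex and lower semicontinuous. Thus $f$ is locally Lipschitz, and $\partial f$ is nonempty and locally bounded. The term $\varphi$ will be kept exactly in the subproblems; in [10] it is zero. We start from $u_0\in K$ with $\varphi(u_0)<\infty$.

Fix a bounded closed convex set $V\ni0$ such that $-V\subset cV$ for some $c\ge1$. Its gauge $|d|=\inf\{t>0:d\in tV\}$ is subadditive, satisfies $|-d|\le c|d|$, and is finite on a linear subspace $E_V$. Put

$$K_0=K\cap(u_0+E_V),\qquad m=\inf_{K_0}J\ge-\infty. \tag{2}$$

We have $m=\inf_KJ$ if $V$ is a neighbourhood of $0$, as needed in [10], or if $V\supset K-K$, as in the classical method. The same is true if $K=E$, $\varphi=0$ and $E_V$ is dense, as in [15].

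At step $n$ we hold $u_n\in K_0$ and a finite set $L_n$ of continuous affine minorants of $f$. Define

$$Q_n(y)=\varphi(y)+\max\Big\{f(u_n)+f'_+(u_n,y-u_n),\ \max_{\ell\in L_n}\ell(y)\Big\},\qquad U_n=K\cap(u_n+V).$$

Then $Q_n\le J$ on $K$ and $Q_n(u_n)=J(u_n)$. The gap $G_n=J(u_n)-\inf_{U_n}Q_n$ is nonnegative. It is finite because $Q_n$ has a continuous affine minorant.

**Lemma 1.** *For every $v\in K_0$,*

$$J(u_n)-J(v)\le G_n\max\{1,|v-u_n|\}. \tag{3}$$

*Proof.* Let $\tau=1/\max\{1,|v-u_n|\}$. The point $y=u_n+\tau(v-u_n)$ lies in $U_n$, and $Q_n(y)\le J(y)\le J(u_n)+\tau(J(v)-J(u_n))$. ∎

If $G_n=0$, then $J(u_n)=m$ and we stop. Otherwise, for a fixed $\theta\in(0,1]$, we choose $z_n\in U_n$ with

$$\Delta_n:=J(u_n)-Q_n(z_n)\ge\theta G_n. \tag{4}$$

Here $1-\theta$ is the relative error allowed in [10]; for $\theta=1$ the infimum must be attained. The three methods differ in the set $L_n$ and in a search set $C_n$:

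- $FW_0$: $L_n=\emptyset$ and $C_n=\{z_n\}$. This is the method of [10].
- $FW_1$: $L_n$ consists of the cuts $\ell_i$, $i<n$, supplied by Lemma 2 below, and $C_n=\{z_n\}$.
- $FW_2$: $L_n$ is as in $FW_1$, and $C_n=\operatorname{conv}\{z_j:\ j\le n,\ z_j\in u_n+2V\}$.

Fix $0<\alpha\le\beta<1$ and $\kappa\ge1$. The next iterate is

$$u_{n+1}=u_n+\lambda_n(y_n-u_n)\in K,\qquad y_n\in C_n,\quad\lambda_n>0. \tag{5}$$

It must give a sufficient decrease,

$$J(u_{n+1})\le J(u_n)-\alpha\lambda_n\Delta_n. \tag{6}$$

Moreover, if $t_n:=\kappa\lambda_n<1$, we require

$$J(u_n+t_n(y-u_n))\ge J(u_n)-\beta t_n\Delta_n\quad\text{for all }y\in C_n. \tag{7}$$

Any sequence obeying these rules will be called a *run*.

For $\kappa>1$, one may take the first of $1,\kappa^{-1},\kappa^{-2},\dots$ for which some $y_n\in C_n$ satisfies (6). This is Armijo's rule. It terminates because the right derivative of $J$ at $u_n$ along $z_n-u_n$ is at most $-\Delta_n$. Goldstein's rule is the case $\kappa=1$, $\alpha<\beta$. A step truncated at the boundary of $K$, as in [10], has $\lambda_n\ge1$ and retains (6) by convexity. In $FW_2$ each trial is a finite-dimensional convex problem.

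**Lemma 2.** *Suppose $t_n<1$, and let $S_n=u_n+t_n(C_n-u_n)$. There are $w_n\in S_n$ and $g_n\in\partial f(w_n)$ such that the cut $\ell_n(y)=f(w_n)+\langle g_n,y-w_n\rangle$ satisfies*

$$\ell_n(y)+\varphi(y)\ge J(u_n)-\beta\Delta_n\quad\text{for all }y\in C_n. \tag{8}$$

*Proof.* Let $w_n$ minimize $J$ on the compact convex set $S_n\subset K\cap\operatorname{dom}\varphi$. Since $f$ is continuous at $w_n$, the subdifferential sum rule gives $g_n\in\partial f(w_n)$ for which $\ell_n+\varphi\ge J(w_n)$ on $S_n$. For $y\in C_n$, convexity and (7) yield

$$(1-t_n)J(u_n)+t_n(\ell_n+\varphi)(y)\ge(\ell_n+\varphi)(u_n+t_n(y-u_n))\ge J(w_n)\ge J(u_n)-\beta t_n\Delta_n.$$

This is (8). ∎

In $FW_1$ any subgradient at the trial point $u_n+t_n(z_n-u_n)$ will do. No cut is added when $t_n\ge1$.

**2. Convergence of the iterations.** A *test sequence* at $u\in K$ consists of points $w_n\to u$, subgradients $g_n\in\partial f(w_n)$ and vectors $d_n\in V$. For $r=0,1,2$, let $\omega_r(u)$ be the supremum of those $\delta\ge0$ for which some test sequence satisfies

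$$\langle g_k-g_i,d_j\rangle\ge\delta \tag{9}$$

for the following triples of indices:

- if $r=0$, all $(i,j,k)=(2n-1,2n,2n)$;
- if $r=1$, all $i<j=k$;
- if $r=2$, all $i<j\le k$.

Clearly $0\le\omega_2\le\omega_1\le\omega_0<\infty$.

**Lemma 3.** *(a) We have*

$$\omega_0(u)\le\lim_{s\downarrow0}\ \sup_{d\in V}\frac{f(u+sd)+f(u-sd)-2f(u)}{s}. \tag{10}$$

*In particular, $\omega_0(u)=0$ if $f$ is Fréchet differentiable at $u$.*

*(b) $\omega_1(u)=0$ if $V$ is compact, or if in every test sequence at $u$ the $g_n$ have a norm convergent subsequence.*

*(c) $\omega_2(u)=0$ if $V$ is weakly compact, or if in every test sequence at $u$ the $g_n$ have a weakly convergent subsequence. In particular, $\omega_2\equiv0$ when $E$ is reflexive.*

*Proof.* (a) For a small fixed $s>0$ and $d\in V$,

$$s\langle g_k-g_i,d\rangle\le f(w_k+sd)-f(w_k)+f(w_i-sd)-f(w_i).$$

As $i,k\to\infty$, the right side tends to the numerator in (10). The convergence is uniform in $d$, since $f$ is Lipschitz near $u$.

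For (b) and (c), note that $(g_n)$ is bounded and that (9) passes to subsequences. Suppose (9) holds with $\delta>0$.

(b) A norm convergent subsequence of $(g_n)$ is impossible. If $d_j\to d$ along a subsequence, then $\langle g_j-g_i,d\rangle\ge\delta/2$ for all large $i<j$ in it, which contradicts boundedness.

(c) After passing to a subsequence, one of $(d_n)$, $(g_n)$ converges weakly. Let $g\in E^*$ and $d\in E^{**}$ be weak\* cluster points of $(g_n)$ and $(d_n)$. Letting first $k$ and then $j$ tend to infinity along subnets, we get $\langle g-g_i,d\rangle\ge\delta$ for every $i$. But either $d\in E$ or $g_i\rightharpoonup g$, so $0$ is a cluster point of these numbers. This is a contradiction. ∎

**Lemma 4.** *If an infinite run of $FW_r$ has $\sum\lambda_n<\infty$, then $\sum\|u_{n+1}-u_n\|<\infty$. Its limit $\bar u$ belongs to $K_0$, we have $|\bar u-u_n|\to0$, and*

$$(1-\beta)\limsup_{n\to\infty}\Delta_n\le\omega_r(\bar u). \tag{11}$$

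*Proof.* We have $u_{n+1}-u_n\in2\lambda_nV$, and $V$ is bounded, closed and convex. Hence the path has finite length and $\bar u-u_n\in2\big(\sum_{k\ge n}\lambda_k\big)V$. By lower semicontinuity, $J(u_n)$ decreases to a finite limit.

For large $n$ we have $t_n<1$, so Lemma 2 applies, even in $FW_0$ where the cut is not stored. Moreover $w_n\to\bar u$. Put $d_n=z_n-u_n\in V$, choose $g_n'\in\partial f(u_n)$, and let $\ell_n'(y)=f(u_n)+\langle g_n',y-u_n\rangle$. The sequences $(g_n)$ and $(g_n')$ are bounded. Therefore $\ell_i(u_j)$ and $\ell'_i(u_j)$ tend to $f(\bar u)$ as $i,j\to\infty$.

Suppose that $z_j\in C_k$, and that $\ell$ is an affine function of slope $g$ with $\ell+\varphi\le Q_j$. Subtracting $(\ell+\varphi)(z_j)\le J(u_j)-\Delta_j$ from (8), written for the index $k$, we obtain

$$\langle g_k-g,d_j\rangle\ge\Delta_j-\beta\Delta_k+[J(u_k)-J(u_j)]+[\ell(u_j)-\ell_k(u_j)]. \tag{12}$$

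With $j=k=n$ and $\ell=\ell_n'$, this gives

$$\langle g_n-g_n',d_n\rangle\ge(1-\beta)\Delta_n-o(1). \tag{13}$$

In particular $(\Delta_n)$ is bounded. From now on we keep only a subsequence of indices along which $\Delta_n\to\Delta:=\limsup\Delta_n$.

For $r=0$, interlace the triples $(u_n,g_n',0)$ and $(w_n,g_n,d_n)$. Then (13) gives (11).

For $r=1$, use (12) with $\ell=\ell_i$ and $i<j=k$. For $r=2$, use it with $\ell=\ell_i$ and $i<j\le k$. The latter is allowed for large $j$, because

$$|z_j-u_k|\le1+2c\sum_{l\ge j}\lambda_l\le2,$$

and so $z_j\in C_k$. In both cases the right side of (12) tends to $(1-\beta)\Delta$ as $i\to\infty$, uniformly in $j$ and $k$. After removing finitely many terms, the test sequence $(w_n,g_n,d_n)$ satisfies (9) for any prescribed $\delta<(1-\beta)\Delta$. ∎

We can now prove the main result.

**Theorem 1.** *Under the assumptions of Section 1, let $(u_n)$ be an infinite run of $FW_r$, $r\in\{0,1,2\}$. Then either $J(u_n)\to m$, or $(u_n)$ has finite length and converges in norm to a point $\bar u\in K_0$ such that $J(\bar u)<J(u_0)$ and*

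$$\lim_{n\to\infty}J(u_n)-J(v)\le\frac{\omega_r(\bar u)}{\theta(1-\beta)}\,\max\{1,|v-\bar u|\}\qquad\text{for all }v\in K_0. \tag{14}$$

*Consequently $J(u_n)\to m$ if $\omega_r(u)=0$ at every $u\in K$ with $J(u)<J(u_0)$. When $\varphi=0$, only the points with $m<J(u)<J(u_0)$ need be checked. If $J(u_n)\to m=\inf_KJ$, every weak accumulation point of $(u_n)$ is a solution.*

*Proof.* The values $J(u_n)$ decrease strictly. If they do not tend to $m$, there are $v\in K_0$ and $\delta>0$ with $J(u_n)-J(v)\ge\delta$ for all $n$. Put $R=\max\{1,|v-u_0|\}$ and $s_n=\sum_{k<n}\lambda_k$. Then $|v-u_n|\le R+2cs_n$, and (3), (4), (6) give

$$J(u_n)-J(u_{n+1})\ge\frac{\alpha\theta\delta\,\lambda_n}{R+2cs_n}\ge\frac{\alpha\theta\delta}{2c}\log\frac{R+2cs_{n+1}}{R+2cs_n}.$$

The left sides have a finite sum, so $(s_n)$ is bounded and Lemma 4 applies. Lower semicontinuity gives $J(\bar u)\le\lim J(u_n)<J(u_0)$. For any $v\in K_0$, by (3) and (4),

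$$J(u_n)-J(v)\le\theta^{-1}\Delta_n\max\{1,|v-\bar u|+|\bar u-u_n|\}.$$

Now (11) yields (14). If $\varphi=0$, then $J(\bar u)=\lim J(u_n)>m$. The last assertion follows from the weak lower semicontinuity of $J$ on $K$. ∎

To recover the setting of [10], take $\varphi=0$ and intersect $K$ with $W=\{J\le J(u_0)\}$. The uniform hypothesis (8) of that paper says that for each $\varepsilon>0$ there is $\delta>0$ with

$$J'_-(v+\lambda h,h)-J'_+(v,h)\le\varepsilon\qquad(v\in W,\ \|h\|=1,\ 0<\lambda\le\delta).$$

It makes $J$ finite, hence continuous, around $W$. If $J(u)<J(u_0)$, it applies to $v=u-sh$ and $\lambda=2s$ for small $s$, and gives $J(u+sh)+J(u-sh)-2J(u)\le s\varepsilon$. Thus it forces Fréchet differentiability at $u$, and $\omega_0(u)=0$.

When $K-K$ is contained in a multiple of $V$, a nonminimizing run has $\inf\Delta_n>0$ by Lemma 1. Condition (6) then serves only to deduce $\sum\lambda_n<\infty$. It may be replaced by $J(u_n)-J(u_{n+1})\ge\lambda_n\gamma(\Delta_n)$, with $\gamma$ positive and nondecreasing on $(0,\infty)$. Under the hypotheses of [10], exact line search satisfies such an inequality, by formula (10) there and the boundedness of the subgradients. It also satisfies (7) with $\kappa=2$, $\beta=1/2$. So that case of the original theorem is included too.

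**3. Sharpness of the result.** We first show that the condition obtained for $FW_0$ cannot be weakened.

**Theorem 2.** *Let $\dim E\ge2$, let $V$ be the unit ball, and suppose $\theta<1$ and $\kappa\beta>1$. For a continuous convex $f:E\to\mathbb R$, the following are equivalent:*

*(i) $f$ is Fréchet differentiable on $E$;*

*(ii) for every $p\in E^*$ and every bounded closed convex $K$, each infinite run of $FW_0$ for $J=f-p$, with $\varphi=0$, is minimizing.*

*Proof.* Theorem 1 and Lemma 3 show that (i) implies (ii). Suppose (i) fails. After a translation and the subtraction of an affine function, $f\ge0=f(0)$ and $f(w)$ is not $o(\|w\|)$.

There is a closed hyperplane $H$ through $0$ on which $f(w)$ is not $o(\|w\|)$. Indeed, write $E=H\oplus\mathbb Re$. Since $2f(w+te)\le f(2w)+f(2te)$, the estimate $o(\|\cdot\|)$ fails on one of the two summands. If it fails on $\mathbb Re$, choose a new hyperplane containing that line. Thus

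$$\delta:=\lim_{s\downarrow0}\delta(s)>0,\qquad\text{where}\quad\delta(s)=\sup\{f(w)/\|w\|:\ w\in H,\ 0<\|w\|\le s\}.$$

Take a unit vector $e\notin H$, and $e^*\in E^*$ vanishing on $H$ with $\langle e^*,e\rangle=1$. Choose $\rho\in(0,1/2]$ such that $f$ is $L$-Lipschitz on the ball of radius $2\rho$. Let $B_H$ be the unit ball of $H$, and put

$$\eta=\frac{\rho\delta}{3L},\qquad K=\operatorname{conv}(\rho B_H\cup\{\eta e\}),\qquad J=f-2Le^*.$$

The set $K$ is closed and has diameter at most $1$. We have $J=f\ge0$ on $H$, while $J(\eta e)\le-L\eta<0$. It therefore suffices to construct an infinite run inside $H$.

Choose nonzero $u_n\in\rho B_H$ with $\|u_{n+1}\|/\|u_n\|\to0$ and $f(u_n)/\|u_n\|\to\delta$. Let $g_n\in\partial f(u_n)$. For $w\in H$ with $\|w\|=s\ge\|u_n\|$,

$$\langle g_n,w\rangle\le f(u_n+w)\le\delta(2s)(s+\|u_n\|).$$

Hence $\limsup\|g_n|_H\|\le\delta$. Since $J'_+(u_n,\cdot)\ge g_n-2Le^*$, it follows that

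$$G_n\le\max\{\rho\|g_n|_H\|,\,3L\eta\}+L\|u_n\|\le\rho\delta+o(1).$$

For large $n$ put

$$\lambda_n=\frac{\|u_{n+1}-u_n\|}{\rho-\|u_n\|},\qquad z_n=u_n+\frac{u_{n+1}-u_n}{\lambda_n}\in\rho B_H.$$

Then $\lambda_n\sim\|u_n\|/\rho$, and convexity gives

$$\rho\delta+o(1)=\frac{J(u_n)-J(u_{n+1})}{\lambda_n}\le\Delta_n\le G_n\le\rho\delta+o(1).$$

So (4) and (6) hold for large $n$. Also $J(u_n)\sim\lambda_n\Delta_n$ and $\kappa\beta>1$, so the right side of (7) is eventually negative, while its left side is nonnegative. A tail of $(u_n)$ is the required run. ∎

**Theorem 3.** *For each $r\in\{0,1,2\}$ and all admissible $\alpha,\beta,\kappa,\theta$, the constant $1/(\theta(1-\beta))$ in (14) cannot be decreased.*

*Proof.* Let $E=K=\ell^1$, with basis $e_0,e_1,\dots$ and coordinates $u^{(j)}$. Let $V$ be the unit ball and $\varphi=0$. Fix $b\in(0,\beta)$ and set

$$\lambda_n=\frac{2^{-n-1}}{\kappa},\qquad\rho_n=\frac{\beta-b}{1-b}\sum_{k\ge n}\lambda_k,\qquad T_n(u)=\sum_{j>n}u^{(j)},$$

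$$A_n(u)=-\frac{u^{(0)}}{\theta}-bT_0(u)+(1-b)(\rho_n-T_n(u)),\qquad f=\sup_{n\ge0}A_n.$$

We claim that $u_n=\sum_{k<n}\lambda_ke_{k+1}$ is a run of each of the three methods, with $y_n=z_n=u_n+e_{n+1}$ and $\ell_n=A_{n+1}$.

Since $0<\rho_k-\rho_{k+1}<\lambda_k$, we have $f=A_n$ near $u_n$. Hence $G_n\le1/\theta$. The functions $A_0,\dots,A_n$ all have slope $-1$ along $e_{n+1}$. So $\Delta_n=1$, and (4) holds.

The remaining $A_k$ have slope $-b$ along $e_{n+1}$. For $t\ge\lambda_n$ this gives

$$f(u_n+te_{n+1})=A_{n+1}(u_n+te_{n+1})=f(u_n)-bt-(\beta-b)\lambda_n. \tag{15}$$

Taking $t=\lambda_n$ proves (6). Among $z_0,\dots,z_n$, the function $A_{n+1}$ is smallest at $z_n$. Therefore both $A_{n+1}$ and $f$ attain their minimum over $S_n$ at $w_n=u_n+t_ne_{n+1}$. Now (15) proves (7) and shows that $A_{n+1}$ is an admissible cut.

Let $\bar u=\lim u_n$ and $v=\bar u+e_0$. Then $f(\bar u)-f(v)=1/\theta$ and $|v-\bar u|=1$. The slopes of any two $A_k$ differ by at most $1-b$ in $\ell^\infty$, so (10) gives $\omega_r(\bar u)\le1-b$. The constant in (14) must thus be at least $1/(\theta(1-b))$. Let $b\uparrow\beta$. ∎

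Condition (6) cannot be replaced by exact line search in Theorem 1, even for a bounded set in Hilbert space. To see this, let $E=\ell^2$, let $K$ be the closed convex hull of $0,e_0,e_1,\dots$, and let $V\supset K-K$. Put $\eta_n=2^{-n-3}$, $a_0=0$, and

$$a_n(u)=(1+\eta_n)u^{(n-1)}+u^{(n)}-u^{(n+1)}-\tfrac12+4\eta_n\quad(n\ge1),$$

$$f(u)=\max_\pi\sum_{n\ge0}\big(\pi_na_n(u)-\tfrac12\eta_n\pi_n^2\big),$$

where $\pi$ ranges over probability vectors. Near any given point, $a_n\le-1/4$ for all large $n$, and moving their mass to the index $0$ increases the sum. So the maximization is locally finite-dimensional and strongly concave. Hence $f$ is convex and continuously Fréchet differentiable.

For $n\ge1$ we have $a_n(e_n)-\eta_n>a_k(e_n)$ for all $k\ne n$. Therefore

$$f(e_n)=\tfrac12+\tfrac72\eta_n,\qquad f'(e_n)=(1+\eta_n)e_{n-1}+e_n-e_{n+1}.$$

The functional $f'(e_n)$ attains its minimum on $K$ only at $e_{n+1}$, and $\langle f'(e_{n+1}),e_{n+1}-e_n\rangle<0$. Exact line search started at $e_1$ thus produces $e_2,e_3,\dots$. The values tend to $1/2$, although $f(0)\le0$.

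**4. Applications.** We begin with a nonsmooth problem for the unchanged method $FW_0$. Let $\mu$ be a probability measure and $b\in L^1(\mu)$. Let $A:E\to L^1(\mu)$ be a bounded linear operator with $A(V)$ uniformly integrable, and put $f(u)=\int|Au-b|\,d\mu$. For real numbers, $|a+x|+|a-x|-2|a|=2(|x|-|a|)_+$. Hence (10) and uniform integrability give

$$\omega_0(u)\le2\sup_{d\in V}\int_{\{Au=b\}}|Ad|\,d\mu. \tag{16}$$

So $FW_0$ is minimizing if no feasible point interpolates $b$ on a set of positive measure.

In the discrete case, take $E=\mathbb R^p$, $K$ compact, $V=K-K$, and $\mu$ uniform on $N$ points, with $|Ad|\le B$ on $V$. For $b$ outside a finite union of hyperplanes, at most $p$ residuals can vanish together. Every infinite run then satisfies

$$\lim_{n\to\infty}J(u_n)-\min_KJ\le\frac{2pB}{\theta(1-\beta)N}.$$

Next let $f=h(F_1,\dots,F_p)$, where $h:\mathbb R^p\to\mathbb R$ is convex and nondecreasing in each variable, and the $F_i$ are convex and Fréchet differentiable on $E$. The subgradients of $f$ at $w$ are combinations of the $F_i'(w)$ with locally bounded coefficients, and each $F_i'$ is norm continuous. Thus $\omega_1\equiv0$, and $FW_1$ is minimizing in any Banach space. Adding to $f$ a continuous convex function of $Au$, with $A$ a bounded operator into a reflexive space, preserves $\omega_2\equiv0$. In finite dimension $\omega_1\equiv0$ for every $f$. This covers the extremal-value functions of Hogan [8], considered in [10], whenever they are finite around $K$, including those with corners.

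Finally we turn to the iterates themselves. They need not converge for the classical method, even in finite dimension [3]. The usual remedy is Tikhonov regularization; for its use with conditional gradients see [6].

Every reflexive space has an equivalent norm which is locally uniformly rotund and Fréchet differentiable away from $0$ [4, Chapters II and VII]. Use this norm and put $\Omega(u)=\|u\|^2/2$. In general $\Omega$ cannot be chosen uniformly smooth, so the pointwise form of Theorem 1 is needed here. At stage $k=1,2,\dots$, restart $FW_r$ from the current point, with $f+2^{-k}\Omega$ in place of $f$. End the stage at the first iterate $v_k$ for which $G_n=0$ or $\Delta_n(1+\|u_n\|)\le4^{-k}$.

**Theorem 4.** *Let $E$ be reflexive, let $V$ be a neighbourhood of $0$, and suppose that $J$ attains its minimum on $K$. Assume $\omega_r\equiv0$ on $K$, which is automatic for $r=2$. Then every stage is finite, and the whole sequence of iterates converges in norm to the solution $u^*$ of least norm.*

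*Proof.* Since $\Omega'$ is norm continuous, adding a multiple of $\Omega$ does not change $\omega_r$. Within a stage the iterates are bounded, and $\sum\lambda_n\Delta_n<\infty$ by (6). If the stage were infinite, we would have $\liminf\Delta_n=0$: directly when $\sum\lambda_n=\infty$, and by Lemma 4 otherwise. So the stage ends.

Put $\Phi_k(u)=2^k(J(u)-m)+\Omega(u)$. Lemma 1 with $v=u^*$ gives, for a constant $C$ independent of $k$,

$$\Phi_k(v_k)\le\Omega(u^*)+C2^{-k}. \tag{17}$$

Any sequence $x_k\in K$ with $\limsup\Phi_k(x_k)\le\Omega(u^*)$ converges in norm to $u^*$. Indeed, it is bounded and minimizing, and each weak accumulation point is a solution of norm at most $\|u^*\|$. Hence $x_k\rightharpoonup u^*$ and $\|x_k\|\to\|u^*\|$, and local uniform rotundity gives norm convergence.

In particular $v_k\to u^*$, and then (17) implies $2^k(J(v_k)-m)\to0$. By descent, every iterate $x$ of stage $k+1$ satisfies

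$$\Phi_{k+1}(x)\le\Phi_{k+1}(v_k)=\Omega(u^*)+o(1).$$

The preceding observation, applied to an arbitrary choice of one iterate from each stage, completes the proof. ∎

## REFERENCES

1. Assos A., Attias I., Dagan Y., Daskalakis C., Fishelson M. — *Online learning and solving infinite games with an ERM oracle*, arXiv:2307.01689, 2023.
2. Bertsekas D. P., Yu H. — *A unifying polyhedral approximation framework for convex optimization*, SIAM J. Optim., 21, 2011, 333–360.
3. Bolte J., Combettes C. W., Pauwels E. — *The iterates of the Frank-Wolfe algorithm may not converge*, arXiv:2202.08711, 2022.
4. Deville R., Godefroy G., Zizler V. — *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.
5. Díaz Millán R., Lu T. T., Ugon J. — *Conditional gradient methods on unbounded feasible regions*, arXiv:2607.25594, 2026.
6. Giang-Tran K.-H., Ho-Nguyen N., Lee D. — *A projection-free method for solving convex bilevel optimization problems*, preprint, 2023.
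7. Grothendieck A. — *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math., 74, 1952, 168–186.
8. Hogan W. — *Directional derivatives for extremal-value functions with applications to the completely convex case*, Operations Research, 21, 1973, 188–209.
9. Holloway C. A. — *An extension of the Frank and Wolfe method of feasible directions*, Math. Programming, 6, 1974, 14–27.
10. Ilioi C. — *Constrained minimization of nonsmooth functionals by an extension of the Frank-Wolfe method*, An. şt. Univ. Iaşi, s. I a, 25, f. 2, 1979.
11. Kelley J. E. — *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8, 1960, 703–712.
12. Kunisch K., Walter D. — *On fast convergence rates for generalized conditional gradient methods with backtracking stepsize*, arXiv:2109.15217, 2021.
13. Marsten R. E., Hogan W. W., Blankenship J. W. — *The boxstep method for large-scale optimization*, Operations Research, 23, 1975, 389–405.
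14. Mazanti G., Moquet T., Pfeiffer L. — *A nonsmooth Frank-Wolfe algorithm through a dual cutting-plane approach*, arXiv:2403.18744, 2024.
15. Temlyakov V. N. — *Greedy expansions in convex optimization*, arXiv:1206.0393, 2012.
16. Thekumparampil K. K., Jain P., Netrapalli P., Oh S. — *Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method*, Adv. Neural Inf. Process. Syst., 33, 2020.
17. Xu H.-K. — *Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces*, arXiv:1710.07367, 2017.
18. Yagishita S. — *Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions*, arXiv:2505.01092, 2025.
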